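# Exact Distributionally Robust Policies for Quick Response with Many Products and Many Production Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under quick response, a firm buys raw material early and converts it into goods as orders arrive. Papavassilopoulos, Hanasusanto and Wang (2025) solved the distributionally robust version of this problem for one product and one reactive production round. We solve it for $n$ product variants that share the material and $T$ increasingly expensive rounds. Each demand has its own convex ambiguity set, and the dependence among demands is unknown. We prove that an explicit threshold policy is optimal among all adaptive policies, and we construct a least favorable demand process. The thresholds solve a polynomial-size linear program under mean-MAD ambiguity and a polynomial-size second-order cone program under Wasserstein ambiguity. In the mean-MAD case we also determine in closed form when quick response has value. For one product, a waste-to-consumption constraint reduces to an explicit cap on procurement. Finally, the waste paradox of quick response can reverse: $T$ rounds can lower procurement by a factor arbitrarily close to $T$, and never by more.

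## 1. Introduction

Firms with short selling seasons must commit material before they know demand. Quick response limits the resulting overproduction by postponing part of the manufacturing. Long and Gui (2023) showed that it can nevertheless increase waste, because it makes raw material more attractive to hold.

Papavassilopoulos, Hanasusanto and Wang (2025), henceforth PHW, studied this trade-off using distributionally robust optimization (DRO). Their Theorem 1 gives an optimal threshold rule when the range, mean and mean absolute deviation (MAD) of demand are known. Their Theorems 2 and 3 treat Wasserstein ambiguity and a constraint on the waste-to-consumption (WTC) ratio.

These results assume a single product whose entire demand is seen before a single reactive run. Two difficulties appear once this assumption is dropped. First, when orders arrive in waves, the firm must choose between producing early at low cost and producing late with better information. Nature faces a trade-off too: strong correlation makes total demand volatile, but it also reveals the future. Second, when several variants share the material, an early run may produce the wrong variant.

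This paper resolves both difficulties. Its contributions are as follows.

- **An exact solution.** For all $n$ and $T$ and arbitrary convex marginal ambiguity sets on bounded intervals, the multistage problem is equivalent to a static convex program. A threshold policy is optimal (Theorem 1).
- **Explicit policies.** Under mean-MAD ambiguity, optimal cumulative output is a truncated sum of piecewise linear responses (Theorem 2). The case $n=T=1$ gives PHW's Theorem 1 and corrects one of its thresholds (Corollary 1). Theorem 3 determines when quick response is valuable, and Proposition 2 extends PHW's conic reformulation.
- **Waste.** For one product and any $T$, we solve the WTC-constrained problem (Theorem 4). For $T=1$ and mean-MAD ambiguity the solution is in closed form, where PHW use a linear program. We also find the sharp limit on how far quick response can reduce procurement (Theorem 5).

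### 1.1 Literature Review

Fisher and Raman (1996) and Wang et al. (2012) study repeated ordering with learning when the demand process is known.

In static and two-stage models, mean-MAD ambiguity is tractable because of the three-point bound of Ben-Tal and Hochman (1972). Boonstra et al. (2023) use it for the multi-item newsvendor. Long et al. (2024) solve two-stage problems with supermodular costs, for which a comonotone distribution is worst. This does not carry over to our problem even for $T=2$ (Section 5).

Exact multistage results are known for other information structures. These include box uncertainty (Bertsimas et al. 2010) and martingale demand (Xin and Goldberg 2022, Leng et al. 2026). Murthy and Padmanabhan (2026) give conditions for affine policies to be optimal when nature chooses a distribution in each period. Truncated and lifted affine rules are otherwise used as approximations (See and Sim 2010, Bertsimas et al. 2019). Our ambiguity set constrains unconditional marginals, and lifted affine rules can be strictly suboptimal. We know of no earlier exact solution of this problem for $T\ge2$ with rising costs.

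Two ideas in our proofs have precedents. Splitting one threshold among dependent summands goes back to Meilijson and Nádas (1979). An adversary that keeps the market strong and then lets it collapse appears in one-way trading (El-Yaniv et al. 2001). It also appears in the work of Feng et al. (2025), who match a "single-switch" adversary with an online staffing rule under interval forecasts. Our adversary must in addition reproduce prescribed marginal distributions.

### 1.2 Paper Structure and Notations

Section 2 presents the model and the threshold policies. Section 3 solves the DRO problem, Section 4 treats waste, and Section 5 gives examples. All proofs are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $t\vee k=\max\{t,k\}$. Unless stated otherwise, $i\in[n]$, $t\in[T]$ and $k\in[T+1]$.

## 2. Production Planning with Repeated Quick Response

A firm sells $n$ variants at a common price $p$. Each unit of any variant requires one unit of a common raw material. Before the season, the firm buys $x$ units of material at unit cost $c_m>0$. It also makes $q_i\ge0$ units of variant $i$ at unit cost $c_0$, where $q:=\sum_iq_i\le x$.

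In round $t$ the firm observes orders $D_{it}\in[\underline d_{it},\overline d_{it}]\subset\mathbb R_+$. It then makes $u_{it}\ge0$ units of variant $i$ at unit cost $c_t$. We assume
$$0<c_0\le c_1\le\dots\le c_T\le c_{T+1}:=p,\qquad G:=\frac{c_0+c_m}{p}<1 .$$
A *policy* chooses each $u_{it}$ as a measurable function of the orders in rounds $1,\dots,t$, subject to $\sum_{i,t}u_{it}\le x-q$.

Orders are filled at the end of the season, without substitution or salvage. The profit is
$$\Pi=p\sum_{i,t}D_{it}-c_mx-c_0q-C,\qquad C:=\sum_{i,t}c_tu_{it}+p\sum_i\Big(\sum_t(D_{it}-u_{it})-q_i\Big)^+ .\tag{1}$$
Thus $C$ is the cost of reactive production plus the revenue lost. PHW's model is the case $n=T=1$ with $c_0=c$, $c_1=c+\delta$ and $D_{11}=(1-p)Y$.

Given real *thresholds* $s_{itk}$, define
$$v_{tk}:=\frac{p\,c_t}{c_{t\vee k}},\qquad \ell_{it}(d):=\max_{k}\;v_{tk}(d-s_{itk})^+ .\tag{2}$$
The rate $v_{tk}\le p$ is nondecreasing in $t$ and nonincreasing in $k$. A *plan* $(x,\boldsymbol q,\beta,\boldsymbol s)$ consists of a first-stage decision, a number $\beta\ge0$ and thresholds satisfying
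$$\sum_i\Big(\sum_ts_{itk}-q_i\Big)^+\le\Big(1-\frac{c_k}{p}\Big)(x-q)+\frac{\beta}{v_{1k}}\qquad\forall k.\tag{3}$$
Replacing $s_{itk}$ by $\min_{k'\le k}s_{itk'}$ preserves (3) and leaves $\ell_{it}$ unchanged. We may therefore take the thresholds to be nonincreasing in $k$.

The *threshold policy* of a plan acts as follows in round $t$.

1. **Budget.** Set $L_t=\sum_i\ell_{it}(D_{it})$, and add $\beta$ if $t=1$.
2. **Volume.** Produce $U_t=\min\{L_t/c_t,\ \text{material left}\}$ units in total.
3. **Allocation.** Give variant $i$ the targets $S_{itk}=\sum_{r\le t}D_{ir}+\sum_{r>t}s_{irk}$. While units remain, raise the cumulative output of each variant to its level-$(T+1)$ target, then do the same for level $T$, and so on down to level $1$. Serve variants in index order, and give any remainder to variant 1.

**Proposition 1.** *For every plan and every demand realization, the threshold policy satisfies $C\le\sum_tL_t$. Hence*
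$$\Pi\ge\sum_{i,t}\big(pD_{it}-\ell_{it}(D_{it})\big)-\beta-c_0q-c_mx .\tag{4}$$
*The inequality $C\le\sum_tL_t$ also holds if the policy is run with larger budgets $L_t$.*

For $n=T=1$, take $\beta=0$, $s_{112}=q$ and $s_{111}=q+(1-c_1/p)(x-q)$. The right side of (4) is then the three-piece profit function in PHW's Proposition 1. In general it is a sum of functions of single demands, so its expectation does not depend on how the demands are coupled.

## 3. Distributionally Robust Optimization Frameworks

Let $\mathcal P_{it}$ be a nonempty, convex, weakly closed set of distributions on $[\underline d_{it},\overline d_{it}]$. Let $\mathcal P$ contain every joint distribution whose $(i,t)$ marginal lies in $\mathcal P_{it}$ for all $i,t$. Let $\mathcal X$ be a nonempty compact convex set of first-stage decisions. The firm solves
$$\sup_{(x,\boldsymbol q)\in\mathcal X,\ \text{policy}}\ \ \inf_{\mathbb Q\in\mathcal P}\ \mathbb E_{\mathbb Q}[\Pi].\tag{5}$$
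Our main result is that optimizing the bound (4) solves this problem exactly.

**Theorem 1.** *The convex program*
$$W:=\max\Big\{\sum_{i,t}\min_{\mathbb Q\in\mathcal P_{it}}\mathbb E_{\mathbb Q}\big[pD_{it}-\ell_{it}(D_{it})\big]-\beta-c_0q-c_mx\ :\ (x,\boldsymbol q)\in\mathcal X,\ \beta\ge0,\ (3)\Big\}\tag{6}$$
*has an optimal plan, and the following hold.*

1. *The threshold policy of an optimal plan has expected profit at least $W$ under every $\mathbb Q\in\mathcal P$.*
2. *There is a $\mathbb P^\star\in\mathcal P$ under which no decision in $\mathcal X$, followed by any policy, has expected profit above $W$.*

*Consequently, (5) has value $W$ and the threshold policy is optimal.*

The distribution $\mathbb P^\star$ has a simple form. Nature draws one of $T+1$ market types, or a market that is weak from the start. A market of type $k$ survives from round $t-1$ to round $t\le k$ with probability $c_{t-1}/c_t$, and otherwise turns weak for good. This risk exactly offsets the saving from producing one round earlier.

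From now on the first stage is unrestricted unless stated otherwise. Theorem 1 still applies, because $c_m>0$ and revenue is bounded, so a sufficiently large bound on $x$ is harmless. Let $V(x)$ be the optimal worst-case profit when $x$ units are bought. By (6), $V$ is concave.

### 3.1 Mean-MAD DRO Model

We treat a somewhat larger class of ambiguity sets. Cut each interval $[0,\overline d_{it}]$ into finitely many consecutive *layers*. Layer $j$ has a length $\Delta_j>0$, a round $t_j$, and a weight $w_j\in[0,1]$. Within each interval the weights are nonincreasing from bottom to top.

Let $\theta_j\in[0,1]$ be the fraction of layer $j$ that lies below its demand. Each demand is then the sum of $\Delta_j\theta_j$ over its own layers. A *layered* ambiguity set prescribes $\mathbb E[\theta_j]=w_j$ for all $j$.

The mean-MAD set with range $[\underline d,\overline d]$, mean $\mu$ and MAD $\sigma$ is layered. Its layers are $[0,\underline d]$ (omitted if $\underline d=0$), $[\underline d,\mu]$ and $[\mu,\overline d]$, with weights
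$$1,\qquad 1-\frac{\sigma}{2(\mu-\underline d)},\qquad\frac{\sigma}{2(\overline d-\mu)} .$$

**Theorem 2.** *Under layered ambiguity, for every $x\ge0$,*
$$\begin{aligned}V(x)=\max\quad&\sum_jw_j(p\Delta_j-c_{t_j}a_j)-c_0q-c_mx\\ \text{s.t.}\quad&\sum_j\big(p\Delta_j-c_{t_j\vee k}\,a_j\big)^+\le c_kq+(p-c_k)x\quad\forall k,\\ &0\le q\le x,\quad \boldsymbol a\ge0 .\end{aligned}\tag{7}$$
*For every optimal $(q,\boldsymbol a)$, there is an optimal policy whose total output up to round $t$ is*
$$\min\Big\{x,\ q+\sum_{j:\,t_j\le t}a_j\theta_j\Big\}.\tag{8}$$

Under mean-MAD ambiguity, (7) is a linear program with $O(nT^2)$ variables and constraints, and $x$ can be optimized along with the other variables. The program does not record which variant a layer belongs to. The coefficient $a_j$ describes how the layer is served:

1. *Advance production* ($a_j=0$). Orders in the layer trigger no output.
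2. *One-for-one response* ($a_j=\Delta_j$). Each order triggers one unit.
3. *No provision* ($a_j=p\Delta_j/c_{t_j}$). The layer drops out of all constraints and contributes no guaranteed profit.
4. *Overreaction* ($a_j=p\Delta_j/c_k$ with $c_{t_j}<c_k<p$). Each order triggers more than one unit, and the layer drops out of constraints $k,\dots,T+1$. The same material can then also back later layers.

The fourth mode requires two different reactive costs. With a single reactive cost, the solution is explicit. Write $H(\omega):=\sum_{j:\,w_j>\omega}\Delta_j$.

**Corollary 1.** *Under layered ambiguity, if $c_1=\dots=c_T<p$, then $q=\min\{x,H(c_0/c_1)\}$ is optimal for each $x$. An optimal first stage has totals*
$$x^\star=H\Big(\min\Big\{G,\frac{c_m}{p-c_1}\Big\}\Big),\qquad q^\star=H\Big(\max\Big\{G,\frac{c_0}{c_1}\Big\}\Big).\tag{9}$$
*For any costs, a firm without quick response ($q=x$) has optimal value $p\sum_j\Delta_j(w_j-G)^+$, and its smallest optimal order is $H(G)$.*

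For $n=T=1$, formula (9) gives the nine cases of PHW's Theorem 1 up to ties, with one correction. In their cases 1(a) and 1(b), the low-demand probability $w_{\underline y}$ must be replaced by the high-demand probability $w_{\overline y}$.

For general costs, we can still decide in closed form whether quick response is worth having. With $\max\emptyset=0$, let
$$\bar w_t:=\max\{w_j:\ t_j\le t,\ w_j\le G\},\qquad A_t:=\sum_{r=1}^{t-1}(c_{r+1}-c_r)\bar w_r .$$

**Theorem 3.** *Under layered ambiguity, quick response fails to raise the optimal worst-case profit if and only if*
$$A_{T+1}\le c_m\qquad\text{and}\qquad c_0+A_{t_j}\le c_{t_j}w_j\ \text{ for every }j\text{ with }w_j>G .\tag{10}$$

The first condition says that the unlikely layers of all rounds together cannot pay for one unit of reserve material. The second says that no likely layer is worth postponing, even after crediting the reserve with what it earns in earlier rounds.

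### 3.2 Wasserstein DRO Model

Now let $\mathcal P_{it}$ be the type-2 Wasserstein ball on $[\underline d_{it},\overline d_{it}]$ of radius $\epsilon_{it}>0$, centered at the empirical distribution of $N$ samples from that interval. We suppress $(i,t)$, denote the samples by $\hat d_1,\dots,\hat d_N$, and put $v_0=s_0=0$.

**Proposition 2.** *The $(i,t)$ term of (6) equals the maximum of $-\epsilon^2\lambda+\frac1N\sum_hg_h$ over $\boldsymbol g\in\mathbb R^N$ and $\lambda,\phi_{hk},\psi_{hk},b_{hk}\ge0$, subject to*
$$b_{hk}=(p-v_k)\hat d_h+v_ks_k-\phi_{hk}(\hat d_h-\underline d)-\psi_{hk}(\overline d-\hat d_h)-g_h,$$
$$(p-v_k-\phi_{hk}+\psi_{hk})^2\le4\lambda b_{hk},$$
*for all $h\in[N]$ and $k\in\{0,\dots,T+1\}$. Hence (5) is equivalent to a second-order cone program with $O(nNT^2)$ variables and constraints.*

## 4. Models with Constraint on Waste-to-Consumption Ratio

In this section $n=1$ and $D=\sum_tD_{1t}$. Unsold goods and unused material together amount to $x$ minus sales. For $\tau>0$, the WTC constraint is therefore
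$$\mathbb E_{\mathbb Q}[x-\text{sales}]\le\tau\,\mathbb E_{\mathbb Q}[\text{sales}]\qquad\forall\mathbb Q\in\mathcal P.\tag{11}$$
PHW's Theorem 3 shows that for $T=1$ this constraint involves only $x$. The same reduction is available for every $T$. Let $M(x):=\min_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}\min\{D,x\}$, which can be computed from (6) with $q=x$.

**Theorem 4.** *Let $x^\star$ maximize $V$, and let $x_\tau:=\max\{x\ge0:x\le(1+\tau)M(x)\}$. The following is optimal for (5) subject to (11): buy $x=\min\{x^\star,x_\tau\}$, follow an optimal threshold policy for that $x$, and in round $T$ raise total output to at least $\min\{D,x\}$. Under layered ambiguity,*
$$x_\tau=\min\left\{\frac{(1+\tau)\sum_j\Delta_j(w_j-\omega)^+}{1-(1+\tau)\omega}\ :\ \omega\in\{0\}\cup\{w_j\}_j,\ \ (1+\tau)\omega<1\right\}.\tag{12}$$
*In the constant-cost setting of Corollary 1, an optimal first stage is $(\min\{x^\star,x_\tau\},\min\{q^\star,x_\tau\})$, with $x^\star,q^\star$ from (9).*

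Worst-case expected waste, $x-M(x)$, is nondecreasing in $x$. The waste paradox thus concerns how $x^\star$ compares with the order $H(G)$ of a firm without quick response.

**Theorem 5.** *Under layered ambiguity, every maximizer $x^\star$ of $V$ satisfies $x^\star\ge H(G)/T$. For every $T$, there are mean-MAD instances with a unique maximizer for which $x^\star/H(G)$ is arbitrarily close to $1/T$.*

For $T=1$ the bound expresses the known paradox: quick response never lowers procurement. For $T\ge2$, a profit-maximizing firm may buy less material and waste less, without any environmental constraint.

## 5. Examples and Results

**Reversal of the paradox.** Let $n=1$, $T=2$, $p=20$, $c_m=5$ and $(c_0,c_1,c_2)=(4,5,10)$. Let $D_1\in\{0,1\}$ and $D_2\in\{0,2\}$ each take their two values with equal probability. These marginals are mean-MAD sets with maximal MAD.

| Strategy | Material | Worst-case profit | Worst-case waste |
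|---|---|---|---|
| No quick response | 3 | 3 | 1.5 |
| One-round rule (9), run separately in each round | 3 | 4.5 | 1.5 |
| Policy (8) with $q=0$, $a_1=a_2=2$ | 2 | 5 | 1 |

The last policy answers a single early order by producing two units. Its profit is $10(D_1+D_2-1)$ in all four scenarios.

To confirm optimality, give probability $3/8$ to each of $(0,0)$ and $(1,2)$, and $1/8$ to each of the other two scenarios. Backward induction values the first three units of material at $3.75$, $1.25$ and $0$ net of cost, for a total of $5$. Every best response to this distribution has $u_2=(1-D_1)D_2$. Hence no rule that is additive in functions of the separate demands is optimal.

A firm that knew the demands to be comonotone could earn $7.5$. One that knew them to be independent could earn $6$ with $x=q=1$. Neither of these distributions is least favorable.

**Separate planning can lose all of the profit.** Let $p=4$, $c_m=c_0=c_1=1$ and $c_2=2$. Keep the same supports, with $\Pr(D_1=1)=1/3$ and $\Pr(D_2=2)=1/2$. Each one-round problem has value $0$. Yet $x=2$, $q=0$, $a_1=a_2=2$ is feasible in (7) and guarantees $2/3$.

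## 6. Conclusion

The distributionally robust quick response problem remains exactly solvable with many variants and many rounds. The optimal policy may overreact to early orders, and this can reduce procurement.

For general costs, the thresholds come from a convex program and not from a formula. Our proofs use a price and a cost schedule common to all variants, and the waste results concern one product. Variant-specific prices and the multi-product WTC constraint remain open.

## Appendix. Proofs

### Proof of Proposition 1

The *level-$k$ shortfall* is $\sum_i(S_{itk}-Q_i)^+$, where $Q_i$ is the cumulative output of variant $i$, including $q_i$. While this shortfall is positive, each allocated unit goes to a variant that is below a target of some level $k'\ge k$. That variant is also below its level-$k$ target. Therefore
$$\text{allocating }U\text{ units turns a level-}k\text{ shortfall }R\text{ into }(R-U)^+,\text{ for all }k\text{ at once.}\tag{13}$$

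Fix a realization. Let $z_t$ be the material left after round $t$, with $z_0=x-q$. Let $k$ be the first round in which $c_tU_t<L_t$, or $k=T+1$ if there is none. If $k\le T$, then $z_k=0$ and $U_t=0$ for $t>k$. Since $c_t/v_{tk}=c_k/p$ for $t\le k$, we have in every round
$$U_t=(1-c_k/p)U_t+c_tU_t/v_{tk}.\tag{14}$$

Let $R_t$ be the level-$k$ shortfall after round $t$. We claim that
$$R_t\le\Big(1-\frac{c_k}p\Big)z_t+\sum_{r\le t}\frac{L_r-c_rU_r}{v_{rk}}\qquad\forall t\in[T].\tag{15}$$
The initial shortfall is the left side of (3). The orders of round $t$ move the target of variant $i$ by $D_{it}-s_{itk}$. They thus raise the shortfall by at most $\sum_i\ell_{it}(D_{it})/v_{tk}$. Using (3) for $t=1$ and induction for $t>1$, the shortfall just before production is at most
$$\Big(1-\frac{c_k}p\Big)z_{t-1}+\sum_{r<t}\frac{L_r-c_rU_r}{v_{rk}}+\frac{L_t}{v_{tk}} .$$
By (14), subtracting $U_t$ gives the right side of (15), which is nonnegative. So (13) proves the claim.

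Finally, $R_T$ is the total of unfilled orders, and $(1-c_k/p)z_T=0$. In (15), the terms with $r<k$ vanish, and $v_{rk}=p$ for $r\ge k$. Hence $pR_T\le\sum_r(L_r-c_rU_r)$, that is, $C\le\sum_tL_t$. The argument used only lower bounds on the budgets. ∎

### Proof of Theorem 1

We use two standard facts.

- *Minimax* (Sion 1958). If $f(a,b)$ is concave and continuous in $a$ on a convex set, and convex and continuous in $b$ on a compact convex set, then $\sup_a\min_bf=\min_b\sup_af$.
- *Interchange* (Shapiro et al. 2009, Chapter 7). Let $f(\boldsymbol s,d)$ be jointly continuous and convex in $\boldsymbol s\in\mathbb R^m$, and let $D$ be bounded. Then every subgradient of $\mathbb Ef(\cdot,D)$ at $\boldsymbol s$ is the expectation of a measurable selection of $\partial_{\boldsymbol s}f(\boldsymbol s,D)$.

**Step 1: an optimal plan and worst marginals.** Lowering a threshold $s_{itk}>\overline d_{it}$ to $\overline d_{it}$ preserves feasibility and the objective of (6). The objective is continuous, and it tends to $-\infty$ if $\beta\to\infty$ or some threshold tends to $-\infty$. So an optimal plan exists. Denote its thresholds by $\boldsymbol s^\star$. Part 1 follows by taking expectations in (4).

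The sets $\mathcal P_{it}$ are convex and weakly compact. By the minimax theorem, there are $\mathbb P_{it}\in\mathcal P_{it}$ such that (6) still has value $W$ when each minimum is replaced by the expectation under $\mathbb P_{it}$. Our plan achieves at least $W$ in this new program, so it is optimal there too.

**Step 2: multipliers and labels.** Introduce $e_{ik}\ge0$ and write (3) as
$$\sum_ts_{itk}-q_i\le e_{ik},\qquad\sum_ie_{ik}\le(1-c_k/p)(x-q)+\beta/v_{1k}.$$
Slater's condition holds, as is seen by taking $\boldsymbol e$ and then $\beta$ large. Hence there are multipliers $m_{ik},m_k\ge0$ such that the Lagrangian
$$\begin{aligned}\mathcal L={}&\sum_{i,t}\mathbb E_{\mathbb P_{it}}[pD_{it}-\ell_{it}(D_{it})]-\beta-c_0q-c_mx+\sum_{i,k}m_{ik}\Big(q_i+e_{ik}-\sum_ts_{itk}\Big)\\&+\sum_km_k\Big((1-c_k/p)(x-q)+\frac{\beta}{v_{1k}}-\sum_ie_{ik}\Big)\end{aligned}$$
has supremum $W$ over $(x,\boldsymbol q)\in\mathcal X$, $\beta\ge0$, $\boldsymbol e\ge0$ and free $\boldsymbol s$. The optimal plan attains this supremum. Finiteness in $\boldsymbol e$ and $\beta$ gives
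$$m_{ik}\le m_k,\qquad\sum_km_k/v_{1k}\le1 .\tag{16}$$

For each $(i,t)$, the vector $(s^\star_{itk})_k$ minimizes $\mathbb E_{\mathbb P_{it}}\ell_{it}(D_{it})+\sum_km_{ik}s_{itk}$. As a function of the thresholds, $\ell_{it}(d)$ is the maximum of the affine pieces $v_{tk}(d-s_{itk})$ and the zero piece, which we label $0$. Its subgradients are convex combinations of the gradients of the active pieces. These gradients are affinely independent, so a measurable subgradient determines measurable weights.

Apply the interchange rule and read these weights as conditional probabilities given $D_{it}$. This yields a random label $K_{it}\in\{0,\dots,T+1\}$, coupled with $D_{it}\sim\mathbb P_{it}$, such that piece $K_{it}$ is almost surely active at $\boldsymbol s^\star$ and
$$\Pr(K_{it}=k)=m_{ik}/v_{tk}\qquad\forall k\ge1 .\tag{17}$$
Let $\mathbb P_{itk}$ be the distribution of $D_{it}$ given $K_{it}=k$, and let $\nu_{itk}$ be its mean. If the label has probability zero, choose any distribution on the interval. At $\boldsymbol s^\star$ we then have
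$$\mathbb E_{\mathbb P_{it}}\ell_{it}(D_{it})=\sum_{k\ge1}m_{ik}(\nu_{itk}-s^\star_{itk}).\tag{18}$$

**Step 3: the distribution $\mathbb P^\star$.** Below we omit all $k$ with $m_k=0$. Draw the following objects independently.

- A type $K$ with $\Pr(K=k)=m_k/v_{1k}$ for $k\ge1$, and $K=0$ otherwise.
- A variable $\zeta$ uniform on $[0,1]$.
- An array $\xi^0$ with entries $\xi^0_{it}\sim\mathbb P_{it0}$.
- For each $k\ge1$, a pair $(I_k,\xi^k)$. The random set $I_k\subseteq[n]$ contains $i$ with probability $m_{ik}/m_k$. Given $I_k$, the entry $\xi^k_{it}$ has distribution $\mathbb P_{itk}$ if $i\in I_k$, and $\mathbb P_{it0}$ otherwise.

These probabilities are valid by (16). Define the events
$$F_{tk}:=\{K=k,\ \zeta\le v_{1k}/v_{tk}\}.$$
They are disjoint across $k$, nonincreasing in $t$, and have probability $m_k/v_{tk}$. Set $D_{it}=\xi^k_{it}$ on $F_{tk}$, and $D_{it}=\xi^0_{it}$ outside $\bigcup_kF_{tk}$.

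Then $D_{it}$ is drawn from $\mathbb P_{itk}$ with probability $(m_k/v_{tk})(m_{ik}/m_k)$, and from $\mathbb P_{it0}$ otherwise. By (17), its distribution is $\mathbb P_{it}$. The joint distribution $\mathbb P^\star$ therefore belongs to $\mathcal P$.

**Step 4: no policy does better.** Fix any $(x,\boldsymbol q)\in\mathcal X$ and any policy. Feed the policy the demand array $\xi^k$. Let $U^k_t$ be its total output in round $t$, and let $R^k$ be the total of unfilled orders. Then
$$R^k\ge\sum_{i\in I_k}\Big(\sum_t\xi^k_{it}-q_i\Big)-\sum_tU^k_t,\qquad\sum_tU^k_t\le x-q .$$

On $F_{tk}$, the actual demands agree with $\xi^k$ through round $t$, so the actual output in round $t$ is $U^k_t$. On $F_{Tk}$, the actual total of unfilled orders is $R^k$. These events are independent of $(I_k,\xi^k)$, and all terms of $C$ are nonnegative. Using $c_t/v_{tk}\ge c_k/p$ and $v_{Tk}\le p$, we obtain
$$\begin{aligned}\mathbb E_{\mathbb P^\star}[C]&\ge\sum_km_k\,\mathbb E\Big[\sum_t\frac{c_t}{v_{tk}}U^k_t+\frac p{v_{Tk}}R^k\Big]\ \ge\ \sum_km_k\,\mathbb E\Big[\frac{c_k}p\sum_tU^k_t+R^k\Big]\\&\ge\sum_{i,k}m_{ik}\Big(\sum_t\nu_{itk}-q_i\Big)-\sum_km_k\Big(1-\frac{c_k}p\Big)(x-q).\end{aligned}$$
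Substitute this bound into (1) and use (18). It follows that $\mathbb E_{\mathbb P^\star}[\Pi]$ is at most the value of $\mathcal L$ at $(x,\boldsymbol q)$, $\beta=0$, $\boldsymbol e=0$, $\boldsymbol s=\boldsymbol s^\star$. That value is at most $W$. ∎

### Proof of Theorem 2

Let $J_{it}$ be the set of layers of $D_{it}$. Let $\mathbb P^\circ$ be the joint distribution with $\theta_j=\mathbf 1\{\zeta\le w_j\}$ for all $j$, where $\zeta$ is uniform on $[0,1]$.

A convex function lies below its piecewise linear interpolant at the layer endpoints. The interpolant has the same expectation throughout $\mathcal P_{it}$, and the marginal $\mathbb P^\circ_{it}$ is supported on the endpoints. Hence $\mathbb P^\circ_{it}$ attains the inner minimum in (6) for every $\boldsymbol s$. This is the bound of Ben-Tal and Hochman (1972), applied to any number of layers.

**From (7) to a policy.** Given a feasible $(q,\boldsymbol a)$, put $\beta=0$ and
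$$s_{itk}=\sum_{j\in J_{it}}\big(\Delta_j-c_{t\vee k}a_j/p\big)^+ .$$
These thresholds are nonnegative and nonincreasing in $k$. Split $q$ among the variants by the allocation rule with targets $\sum_ts_{itk}$. By (13), the left side of (3) equals $(\sum_{i,t}s_{itk}-q)^+$, so (3) follows from the constraints of (7).

Moreover, $D_{it}-s_{itk}\le\sum_{j\in J_{it}}\theta_jc_{t\vee k}a_j/p$. Multiplying by $v_{tk}$ gives $\ell_{it}(D_{it})\le c_t\sum_{j\in J_{it}}a_j\theta_j$. We may thus run the threshold policy with budgets $L_t=c_t\sum_{j:t_j=t}a_j\theta_j$. Its total output is (8). By Proposition 1, its expected profit is at least the objective of (7) under every $\mathbb Q\in\mathcal P$.

**From a plan to (7).** Take a plan with material $x$. Let $c_{t_j}a_j\ge0$ be the increase of the corresponding $\ell_{it}$ across layer $j$, and put $\bar\beta=\beta+\sum_{i,t}\ell_{it}(0)$. The value of the plan in (6) is the objective of (7) at $(q,\boldsymbol a)$, minus $\bar\beta$. It suffices to make $(q,\boldsymbol a)$ feasible at a cost of at most $\bar\beta$.

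By convexity of $\ell_{it}$, the layers $j\in J_{it}$ with $\Delta_j>c_ta_j/v_{tk}$ form an initial segment $[0,d]$, possibly with $d=0$. Thus
$$\sum_{j\in J_{it}}\Big(\Delta_j-\frac{c_ta_j}{v_{tk}}\Big)^+=d-\frac{\ell_{it}(d)-\ell_{it}(0)}{v_{tk}}\le s_{itk}+\frac{\ell_{it}(0)}{v_{1k}} .$$
Sum over $(i,t)$, apply (3), and multiply by $p$. With $q':=q+\bar\beta/c_1$, this gives
$$\sum_j(p\Delta_j-c_{t_j\vee k}a_j)^+\le c_kq'+(p-c_k)x\qquad\forall k .\tag{19}$$
If $q'\le x$, then $(q',\boldsymbol a)$ is feasible, at an extra cost of $c_0\bar\beta/c_1\le\bar\beta$.

Suppose instead that $q'>x$. For $k=1$, the left side of (19) is at most $px+c_1(q'-x)$. Bring it down to at most $px$ by increasing the numbers $c_{t_j}a_j$ by at most $c_1(q'-x)$ in total. The left side is nonincreasing in $k$, so the new $\boldsymbol a$ is feasible with advance production $x$. Since $w_j\le1$, the extra cost is at most
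$$c_0(x-q)+c_1(q'-x)\le c_1(q'-q)=\bar\beta .$$
Theorem 1, applied with $x$ fixed, completes the proof. ∎

### Proof of Corollary 1

Stack all layers in order of decreasing weight. Let $w(y)$ be the weight at height $y$, with $w=0$ above the stack. Under $\mathbb P^\circ$, total demand $D=\sum_{i,t}D_{it}$ satisfies $\Pr(D>y)=w(y)$ for almost every $y$.

With a constant reactive cost, every policy has
$$\Pi\le(p-c_1)\min\{D,x\}+c_1\min\{D,q\}-c_0q-c_mx .$$
Under $\mathbb P^\circ$, the right side has expectation
$$\int_0^x\big((p-c_1)w(y)-c_m\big)\,dy+\int_0^q\big(c_1w(y)-c_0\big)\,dy .\tag{20}$$

To attain this value, let $q^j\le x^j$ be the lengths of layer $j$ below heights $q$ and $x$. For the variant of layer $j$, produce $q^j$ units in advance and $(x^j-q^j)\theta_j$ units in round $t_j$. Sales are at least $\sum_jx^j\theta_j$, so the expected profit is at least (20) under every $\mathbb Q\in\mathcal P$.

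For given $x$, (20) is maximized at $q=\min\{x,H(c_0/c_1)\}$. The marginal value of material at height $y$ is then
$$\max\{(p-c_1)w(y)-c_m,\ p(w(y)-G)\},$$
which gives $x^\star$. The formula for $q^\star$ follows because $G$ lies between $c_0/c_1$ and $c_m/(p-c_1)$.

When $q=x$, the reactive costs are irrelevant and (20) equals $p\int_0^x(w(y)-G)\,dy$. This proves the last claim. ∎

### Proof of Theorem 3

Optimize over $x$ in (7) and put $z=x-q$. The optimal profit is $p\sum_jw_j\Delta_j$ minus the value of the linear program
$$\min_{q,z,\boldsymbol a,\boldsymbol e\ge0}\Big\{pGq+c_mz+\sum_jw_jc_{t_j}a_j\ :\ e_{jk}\ge p\Delta_j-c_{t_j\vee k}a_j,\ \ \sum_je_{jk}\le pq+(p-c_k)z\Big\}.\tag{21}$$
Its dual maximizes $p\sum_j\Delta_j\sum_ky_{jk}$ subject to
$$0\le y_{jk}\le\gamma_k,\qquad\sum_kc_{t_j\vee k}\,y_{jk}\le c_{t_j}w_j,\qquad\sum_k\gamma_k\le G,\qquad\sum_k(p-c_k)\gamma_k\le c_m .\tag{22}$$

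Every feasible point has $\sum_ky_{jk}\le\min\{w_j,G\}$. By Corollary 1, the corresponding cost without quick response is $p\sum_j\Delta_j\min\{w_j,G\}$. So quick response has no value exactly when some feasible point has $\sum_ky_{jk}=\min\{w_j,G\}$ for all $j$.

Write $\Gamma_r=\sum_{k\le r}\gamma_k$ and $\eta_r=c_{r+1}-c_r$. Then
$$\sum_k(p-c_{t\vee k})\gamma_k=\sum_{r=t}^T\eta_r\Gamma_r .$$
In particular, the last constraint of (22) reads $\sum_{r=1}^T\eta_r\Gamma_r\le c_m$. For a layer with $w_j>G$, the required equality means that $y_{jk}=\gamma_k$ for all $k$ and $\Gamma_{T+1}=G$. Its constraint in (22) then reads
$$pG-\sum_{r=t_j}^T\eta_r\Gamma_r\le c_{t_j}w_j .\tag{23}$$

**Necessity.** If $w_j\le G$, the equality forces $y_{jk}=0$ whenever $c_k>c_{t_j}$. Hence $\Gamma_r\ge\bar w_r$ whenever $\eta_r>0$. It follows that $A_{T+1}\le c_m$ and that $\sum_{r=t}^T\eta_r\Gamma_r\le c_m-A_t$ for all $t$. Together with (23), this gives (10).

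**Sufficiency.** Start from $\Gamma_r=\bar w_r$ for $r\le T$ and $\Gamma_{T+1}=G$. Raise $\Gamma_T,\Gamma_{T-1},\dots,\Gamma_1$ to $G$ in turn, stopping if $\sum_r\eta_r\Gamma_r$ reaches $c_m$. The sequence stays nondecreasing, so it defines $\boldsymbol\gamma\ge0$.

If $w_j\le G$, then $\Gamma_{t_j}\ge w_j$. We can therefore choose $y_{jk}\le\gamma_k$ supported on $k\le t_j$ with sum $w_j$.

If $w_j>G$, there are two cases. Either $\Gamma_r=G$ for all $r\ge t_j$, and the left side of (23) is $c_{t_j}G$. Or the process stopped at an index at least $t_j$, and the left side is $c_0+A_{t_j}$. In both cases (23) holds. ∎

### Proof of Proposition 2

The balls are convex and weakly closed, so Theorem 1 applies. The rest follows PHW's argument for their Theorem 2. For continuous $f$, Wasserstein duality (Blanchet and Murthy 2019) states that
$$\min_{\mathbb Q\in\mathcal P_{it}}\mathbb E_{\mathbb Q}f(D_{it})=\max_{\lambda\ge0}\Big\{-\epsilon^2\lambda+\frac1N\sum_h\min_{d\in[\underline d,\overline d]}\big[f(d)+\lambda(d-\hat d_h)^2\big]\Big\}.$$
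Take $f(d)=pd-\ell(d)=\min_{0\le k\le T+1}\{(p-v_k)d+v_ks_k\}$, and let $g_h$ be a lower bound on the $h$-th inner minimum.

For each piece $k$, dualize the two interval constraints with multipliers $\phi_{hk},\psi_{hk}\ge0$. With $y=d-\hat d_h$, the requirement on $g_h$ becomes
$$\lambda y^2+(p-v_k-\phi_{hk}+\psi_{hk})y+b_{hk}\ge0\qquad\forall y\in\mathbb R .$$
This is the stated rotated cone constraint. Finally, (3) has a linear representation with $O(nT)$ additional variables. ∎

### Proof of Theorem 4

The function $M$ is concave, continuous and bounded, with $M(0)=0$. Hence $\{x\ge0:x\le(1+\tau)M(x)\}=[0,x_\tau]$. Sales never exceed $\min\{D,x\}$, so (11) forces $x\le x_\tau$.

Conversely, let $x\le x_\tau$ and take an optimal threshold policy for $x$. Raising output in round $T$ as described makes sales equal to $\min\{D,x\}$, so (11) holds. It does not reduce profit, because $c_T\le p$. The constrained value is therefore $\max_{x\le x_\tau}V(x)$. By concavity, it is attained at $\min\{x^\star,x_\tau\}$.

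Under layered ambiguity, the case $q=x$ in the proof of Corollary 1 gives
$$M(x)=\int_0^xw(y)\,dy=\min_{\omega\in\{0\}\cup\{w_j\}_j}\Big\{\omega x+\sum_j\Delta_j(w_j-\omega)^+\Big\}.$$
Solving $x\le(1+\tau)M(x)$ piece by piece yields (12). The pieces with $(1+\tau)\omega\ge1$ impose no restriction. The last claim follows from Corollary 1. ∎

### Proof of Theorem 5

**Lower bound.** Assume $H(G)>0$, since otherwise there is nothing to prove. In some round $t$, the layers with $w_j>G$ have total length $b\ge H(G)/T$.

Replacing each ambiguity set by the singleton $\{\mathbb P^\circ_{1r}\}$ leaves (6) unchanged. So Theorem 1 supplies a distribution $\mathbb P^\star\in\mathcal P$ with these marginals. In particular, $\mathbb P^\star(D\ge b)>G$.

Suppose an optimal solution has $x^\star<b$. Its expected profit under $\mathbb P^\star$ is at least $W$. Add $b-x^\star$ to both $x$ and $q$, and keep all reactive production unchanged. Total output is still at most $b$, so every added unit sells when $D\ge b$. Expected profit rises by at least
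$$(b-x^\star)\,p\,\big(\mathbb P^\star(D\ge b)-G\big)>0 .$$
This contradicts part 2 of Theorem 1.

**Sharpness.** Fix $p/2\le c_1<\dots<c_T<p$. Let $D_{1t}$ equal $0$ or $\Delta_t:=c_{t+1}/p$ with equal probability. This is the only distribution on $[0,\Delta_t]$ whose mean and MAD both equal $\Delta_t/2$. In (7), its two layers have the same weight and round, so they can be merged into one layer of weight $1/2$.

Choose $0<\Gamma_1<\dots<\Gamma_{T+1}<G<1/2$ successively so that
$$y_t:=\frac{c_t}{c_{t+1}}\Big(\frac12-\Gamma_t\Big)<\Gamma_{t+1}-\Gamma_t\qquad\forall t.$$
This is possible because $c_t<c_{t+1}$. Set $c_m=\sum_{t=1}^T\eta_t\Gamma_t$ and $c_0=pG-c_m$. Then $0<c_1G<c_0<p/2\le c_1$, so the costs are admissible.

The point $q=0$, $z=1$, $a_t=1$ is feasible in (21), because $\sum_t(c_{t+1}-c_{t\vee k})^+=p-c_k$. Its cost is $c_m+\sum_tc_t/2$.

For the dual, put $\gamma_k=\Gamma_k-\Gamma_{k-1}$ with $\Gamma_0=0$. Let $y_{tk}=\gamma_k$ for $k\le t$, let $y_{t,t+1}=y_t$, and let $y_{tk}=0$ otherwise. This point satisfies (22), and its value is
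$$\sum_tc_{t+1}(\Gamma_t+y_t)=c_m+\sum_tc_t/2 .$$
Both points are therefore optimal.

Complementary slackness shows that $x^\star=1$ is the only maximizer. The strict inequality $\Gamma_{T+1}<G$ forces $q=0$. The inequalities $0<y_{t,t+1}<\gamma_{t+1}$ force $a_t=1$. Finally, $y_{t1}=\gamma_1>0$ forces $(p-c_1)z=\sum_t\eta_t$, so $z=1$.

On the other hand, $H(G)=\sum_tc_{t+1}/p$, which tends to $T$ as $c_1\to p$. ∎
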